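# Identifying and Learning Optimal Conditional Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much experimentation is needed to find an optimal sequential plan, given a causal graph with unobserved variables and the observed joint distribution. We provide a procedure that settles the question from the graph in polynomial time. It gives a necessary and sufficient condition for the optimal plan to be identifiable without experiments. When the condition fails and each variable has $d$ values, it returns an integer $\kappa$ such that $d^{\kappa+o(1)}/\epsilon^2$ experiments are necessary and sufficient for regret $\epsilon$, as $\epsilon\to0$. The exponent is the size of a minimum trek cut, maximized over the unidentifiable c-components that do not cancel during backward induction.

## 1 Introduction

This paper examines the choice of a *conditional plan*, a rule that sets each of several actions in response to what has been observed so far. We are given a causal graph containing unmeasured variables and the distribution of nonexperimental data. Our task is to decide whether these determine an optimal plan and, if they do not, to find how many experiments it takes to make up the difference.

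The evaluation of a given action is well understood. The procedure of [Tian and Pearl, 2003] identifies every identifiable effect $P_t(s)$ [Huang and Valtorta, 2006, Shpitser and Pearl, 2006a]. Motivated by conditional plans, [Tian, 2004] showed that $P_t(s|c)$ can be identifiable when $P_t(s,c)$ is not, because unidentifiable factors may cancel. Complete criteria for conditional effects were given in [Shpitser and Pearl, 2006b, Kivva *et al.*, 2023]. Plan evaluation was treated in [Pearl and Robins, 1995, Tian, 2008], with completeness results in [Shpitser and Sherman, 2018, Correa and Bareinboim, 2020].

Less is known about choosing a plan. [Dawid and Didelez, 2008] give a graphical condition under which an optimal plan can be found from nonexperimental data. The closest work to ours is [Zhang and Bareinboim, 2020], which removes irrelevant actions and observations from the graph and bounds the regret of experimentation by the domain sizes of those that remain. Sample bounds are also known for causal bandits [Lattimore *et al.*, 2016], for learning whole causal models [Acharya *et al.*, 2018], and for Markov decision processes [Azar *et al.*, 2013]. To our knowledge, no earlier result gives matching upper and lower bounds for each individual graph.

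In this paper we obtain such bounds, with any number of stages and any pattern of confounding. We apply the cancellation of [Tian, 2004] at each stage of backward induction and weigh each surviving unidentifiable factor by a minimum cut. The optimal plan is identifiable exactly when no such factor survives (Theorem 1). Otherwise the heaviest one determines the number of experiments (Theorem 2).

Several tools are borrowed. The backward pass is related to the analysis of requisite observations in influence diagrams [Lauritzen and Nilsson, 2001, van Merwijk *et al.*, 2022]. The cuts are the trek separators of [Sullivant *et al.*, 2010], introduced there for Gaussian models. Our inequality for them is in the spirit of [Finkelstein *et al.*, 2021], and our design argument follows [Kiefer and Wolfowitz, 1960]. The lower bound uses the parity models of [Shpitser and Pearl, 2006a], the network codes of [Jaggi *et al.*, 2005], moment matching [Lepski *et al.*, 1999], and a product bound of the kind in [Maurer *et al.*, 2007].

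Section 2 formulates the problem, and Section 3 reviews the factorization that we need. Section 4 presents the procedure and the two theorems. Sections 5 and 6 prove the upper and lower bounds, and Section 7 lists open questions.

## 2 Notation, Definitions, and Problem Formulation

Let $G$ be an acyclic graph with directed and bidirected edges over a set $V$ of $n$ observed variables. Each $X\in V$ has $d_X\ge2$ values, finitely many, and $|dom\,H|$ is the number of joint values of a set $H$. We write $G_H$ for an induced subgraph. The sets $Pa(H)$ and $An(H)$ consist of $H$ together with its parents and its ancestors, respectively.

A *model* consists of independent, finitely valued hidden variables $U$ without parents, and a mechanism $P(x|pa_X,u^X)$ for each $X\in V$. Any two children of a hidden variable must be joined by a bidirected edge. We assume $P(v)>0$.

A *decision problem* specifies disjoint sets

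$$C_1,\;T_1,\;C_2,\;T_2,\;\ldots,\;C_m,\;T_m$$

that appear in this order in some topological order of $G$, which we fix. The variables in the nonempty sets $T_i$ are *actions*. The *history* at stage $i$ is $H_i=C_{\le i}\cup T_{<i}$. The problem also specifies an outcome set $Y\subseteq V$, which may overlap the other sets. A *utility* is a known function $g(y)\in[0,1]$.

A *plan* $\pi$ replaces the mechanisms of each $T_i$ by a function $\pi_i(h_i)$. Its *value* is $E_\pi[g(Y)]$, and its *regret* is the optimal value minus its value.

**Definition 1 (Optimal-Plan Identifiability)** *The optimal plan is* identifiable *if, for every utility and every $P(v)$, some plan is optimal in all models of $G$ that generate $P(v)$.*

An *experiment* runs a plan on a new unit and records all of $V$. A *learner* is given $G$, $g$ and the exact distribution $P(v)$. It performs $N$ experiments, each of which may depend on the earlier results, and outputs a plan.

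**Definition 2 (Minimax Regret)** *$Reg_N$ is the infimum over learners of the supremum, over models and utilities, of the expected regret of the output.*

## 3 Q-decomposition and Cancellation

For $H\subseteq V$, let

$$Q[H]=\sum_uP(u)\prod_{X\in H}P(x|pa_X,u^X).$$

This is the distribution of $H$ when all other variables are set. It is a function of $Pa(H)$, and it is positive because $Q[H]\ge P(v)$. The *c-components* of a graph are the connected components of its bidirected part.

**Lemma 1** *[Tian and Pearl, 2003] (i) $Q[H]$ is the product of $Q[E]$ over the c-components $E$ of $G_H$. (ii) If $H'\subseteq H$ contains its own ancestors in $G_H$, then $\sum_{h\setminus h'}Q[H]=Q[H']$.*

Let $G_E$ be a single c-component. We call $F\supsetneq E$ a *hedge around* $E$ if $G_F$ is a single c-component and every variable of $F\setminus E$ has a child in $F$.

**Lemma 2** *[Tian and Pearl, 2003] In polynomial time, the algorithm Identify either expresses $Q[E]$ in terms of $P(v)$ or stops at a hedge around $E$.*

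Identify repeatedly restricts the graph to the ancestors of $E$ or to the c-component containing $E$. Both steps retain every hedge, so it fails exactly when a hedge exists.

Now consider an effect $P_t(s|c)$, and let $D=An(S\cup C)$ in $G_{V\setminus T}$. By Lemma 1, the distribution of $D$ under $do(t)$ is $Q[D]=\prod_EQ[E]$, over the c-components of $G_D$. For $X\in E$, let $E^{\le X}$ be the part of $E$ up to $X$ in the topological order. The same lemma gives

$$Q[E]=\prod_{X\in E}r_X,\qquad r_X=Q[E^{\le X}]\,/\,Q[E^{<X}].\tag{1}$$

Here $r_X$ is the conditional distribution of $X$ given the earlier variables of $D$. It depends only on $X$ and the earlier variables of $Pa(E)$.

Two components $E,E'$ are *linked* if $Pa(E)\cap Pa(E')$ contains a variable of $D\setminus C$. A component is *active* if it meets $S$ or is joined by a chain of links to one that does. Its variables are then called active. Two facts are immediate:

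- **(A1)** If $X\in D\setminus C$ is a parent of $X'\in D$, then both are active or neither is.
- **(A2)** If $E$ is active, then $Pa(E)$ contains an active variable outside $C$.

Let $\Phi(t,s,c)$ be the product of the active factors $Q[E]$, summed over the active variables outside $S\cup C$. No variable of $D\setminus C$ occurs in both an active and an inactive factor. Hence $P_t(s,c)=\alpha(t,c)\Phi(t,s,c)$ for some $\alpha$, and

$$P_t(s|c)=\frac{\Phi(t,s,c)}{\sum_s\Phi(t,s,c)}.\tag{2}$$

This is the cancellation of [Tian, 2004].

## 4 Identifying Optimal Plans

We begin with an example in which every variable has $d$ values. An action $T_1$ is a parent of $r$ test results $C_2=\{Z_1,\ldots,Z_r\}$, with $T_1\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_r$. The tests and a second action $T_2$ are the parents of the outcome $Y$. The factor $Q[C_2]$ is unidentifiable and has about $d^{r+1}$ entries.

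That factor cancels from $P_t(y|c_2)$, so the best rule for $T_2$ and its conditional value are identifiable. To choose $T_1$, we only have to estimate the mean of that value for each $t_1$, which takes about $d/\epsilon^2$ experiments. If we add the single edge $Z_1\leftrightarrow Y$, the cancellation is lost. Theorem 2 will show that about $d^{r+2}/\epsilon^2$ experiments are then necessary.

The general analysis follows the same steps. At stage $i$, the future value depends on some set $Y_{i+1}$. We put $B=H_i\cup T_i$ and $S=Y_{i+1}\setminus B$, and consider the effect $P_t(s|c)$ with $T=T_{\le i}$ and $C=C_{\le i}$. We write $b=(t,c)$.

Let $\Gamma$ be the DAG on $D\cup T$ that contains the directed edges of $G$ pointing into $D$, together with one hidden root for each bidirected edge inside $D$. Actions are roots of $\Gamma$. A *trek* from a set $A$ to $B$ is a pair of directed paths in $\Gamma$, possibly of length zero, with a common first vertex, its *top*. The *left* path ends in $A$ and the *right* path ends in $B$.

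**Definition 3 (Trek Cut)** *A* cut *for a component $E$ is a pair $(L,R)$ of sets of observed variables such that, for every trek from $Pa(E)$ to $B$, the left path meets $L$ or the right path meets $R$. Let $K(E)$ be the minimum of $|dom\,L|\cdot|dom\,R|$ over all cuts.*

To compute $K(E)$, take a left copy of $\Gamma$ with its edges reversed and a right copy of $\Gamma$. Add an edge from the left copy of each vertex to its right copy. Treks become directed paths in this *doubled graph*. Thus $\log K(E)$ is the weight of a minimum vertex cut, with weight $\log d_X$ on observed vertices and infinite weight on hidden ones.

---

**Algorithm 1 (Analyzing a decision problem)**

*INPUT: $G$, the sets $C_i$ and $T_i$, and $Y$.*
*OUTPUT: a number $K$.*

Set $Y_{m+1}=Y$ and $K=0$. For $i=m,\ldots,1$:

*Phase-1:* If $T_i\cap An(Y_{i+1})=\emptyset$, call the stage *idle*, set $Y_i=Y_{i+1}$, and go to the next stage. Otherwise form $B$, $S$, $D$ and $\Gamma$.

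*Phase-2:* Find the active components, and set
$$Y_i=H_i\cap\Big(Y_{i+1}\cup\bigcup_{E\text{ active}}Pa(E)\Big).$$

*Phase-3:* Run Identify on each active component. Call the component *costly* if Identify fails.

*Phase-4:* For each costly $E$, replace $K$ by $\max(K,K(E))$.

---

The algorithm takes polynomial time. By induction, $An(Y_i)$ contains no action of stage $i$ or later. In particular, $D$ contains no actions.

In the following theorems, $c_0$ is an absolute constant, and $d_0$ and $c_n>0$ depend only on $n$.

**Theorem 1** *If $K=0$, then the optimal plan and the optimal value are identifiable. If $K>0$ and every variable other than the actions has at least $d_0$ values, then neither is identifiable.*

Thus $K=0$ is necessary and sufficient when, as is customary, identifiability is required for all domains.

**Theorem 2** *Suppose $K>0$.*

*(i) $\displaystyle\limsup_{N\to\infty}N\,Reg_N^2\le c_0\,m^3n^3\,K\log|dom\,V|$.*

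*(ii) If every variable other than the actions has at least $d_0$ values, then*
$$\liminf_{N\to\infty}N\,Reg_N^2\ge c_n\,K\,2^{-c_0m^2\sqrt{\log_2K}}.$$

*Both statements also hold for learners who are not given $P(v)$, provided that every active component is counted as costly.*

If all variables have $d$ values, then $K=d^\kappa$ for an integer $\kappa$ that depends only on the graph and the decision problem. The number of experiments needed for regret $\epsilon$ is then

$$d^{\kappa+o(1)}/\epsilon^2,$$

where $\epsilon\to0$ first and then $d\to\infty$. Running the algorithm with and without $P(v)$ shows how much the nonexperimental data are worth. In the opening example $\kappa=1$. It becomes $r+1$ if $P(v)$ is withheld, and $r+2$ if $Z_1\leftrightarrow Y$ is added.

In a Markov decision process whose transitions are confounded with the actions, the cut consists of the current state and action. This recovers the familiar product of the numbers of states and actions.

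For a last example, let $M_1,\ldots,M_r$ be parents of both $Y$ and $Z$. Let the plan see only the children of $Z$ before choosing $T_1$, where $T_1\to Y$ and $T_1\leftrightarrow Y$. The costly component $\{Y\}$ has $r+1$ parents. Yet $(\{T_1\},\{Z\})$ is a minimum cut, so $\kappa=2$ however many children $Z$ has.

Next we justify the backward pass. Set $W_{m+1}=g$. At an idle stage, set $W_i=W_{i+1}$ and let $\hat\pi_i$ be arbitrary. At any other stage, define

$$q_i(b)=\sum_sP_t(s|c)\,W_{i+1}(y_{i+1}).$$

Let $\hat q_i(y_i,t_i)\in[0,1]$ be any estimate of $q_i$. Set $W_i(y_i)=\max_{t_i}\hat q_i$, and let $\hat\pi_i$ choose a maximizer.

**Lemma 3** *The regret of $\hat\pi$ is at most $2\sum_ie_i$, where $e_i=\max_\pi E_\pi|\hat q_i-q_i|$ and the sum is over the non-idle stages.*

*Proof:* Later actions do not affect $Y_{i+1}$. So under a plan $\pi$, a value of $(B,S)$ has probability $\pi(b)P_t(s,c)$, where $\pi(b)\in\{0,1\}$ indicates whether the actions in $b$ agree with $\pi$. Hence $E_\pi W_{i+1}=E_\pi q_i$.

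It follows that $E_\pi W_{i+1}\le E_\pi W_i+e_i$ for every plan, and that $E_{\hat\pi}W_{i+1}\ge E_{\hat\pi}W_i-e_i$. Finally, $E_\pi W_1$ is the same for all plans, since $An(Y_1)$ contains no action. Summing over $i$ gives the result. $\square$

By Eq. (2), $q_i$ is itself a function of $(y_i,t_i)$. Taking $\hat q_i=q_i$ gives the *exact recursion*, which yields an optimal plan with value $\sum_vP(v)W_1(y_1)$. If $K=0$, every active factor is identifiable, and so the exact recursion can be computed from $P(v)$. This proves the first half of Theorem 1.

## 5 Learning Optimal Plans from Experiments

In this section we prove Theorem 2(i). Fix a non-idle stage. Let $v$ now range over the values of $D\cup T$, and let $p(v)=Q[D]$. For a costly component $E$, let $a$ range over the values of $A=Pa(E)$. Write $p(a,b)$ for the sum of $p(v)$ over the $v$ consistent with $a$ and $b$, so that $P_\pi(a,b)=\pi(b)p(a,b)$.

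A *design* is a distribution over plans, from which one plan is drawn for each experiment. Let $\rho$ be the resulting distribution of the data, and put

$$\sigma_E(b)^2=\sum_a\frac{p(a,b)^2}{\rho(a)}.$$

**Lemma 4** *For each costly $E$ there is a design such that $\sum_b\pi(b)\sigma_E(b)\le\sqrt{K(E)}$ for all plans $\pi$.*

*Proof:* Take a minimum cut $(L,R)$. An action lies on a trek only as its top, so we may move any action from $R$ to $L$. Represent each mechanism as a function of its parents and an independent noise. Let $A^l$ be the value of $A$ when $L$ is set to $l$. Let $B^{\pi,r}$ be the value of $B$ under $\pi$ when $R$ is set to $r$.

No action has a path to $A$ that avoids $L$, for that would give an uncut trek. So $A^l$ does not depend on the plan. It is a function of the noises and hidden variables that have a path to $A$ avoiding $L$.

The inputs of the plan lie in $B$. So $B^{\pi,r}$ is a function of the noises and hidden variables that have a path to $B$ avoiding $R$. A member of both collections would give an uncut trek. Therefore $A^l$ and $B^{\pi,r}$ are independent.

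If a unit has $L=l$ and $R=r$ under $\pi$, then it has $A=A^l$ and $B=B^{\pi,r}$. Hence

$$P_\pi(a,b)\le\sum_{l,r}P(A^l=a)P(B^{\pi,r}=b)=K(E)\,\mu(a)\,\nu_\pi(b),\tag{3}$$

where $\mu$ and $\nu_\pi$ are the distributions obtained by averaging over $l$ and $r$. Every $a$ is possible under some plan, so $\mu>0$.

Choose the design that maximizes $\sum_a\mu(a)\log\rho(a)$. Differentiating in the direction of $\pi$ gives $\sum_a\mu(a)P_\pi(a)/\rho(a)\le1$. By Eq. (3) and the Cauchy–Schwarz inequality,

$$\sum_b\pi(b)\sigma_E(b)\le\sum_b\Big(K(E)\,\nu_\pi(b)\sum_a\frac{\mu(a)P_\pi(a,b)}{\rho(a)}\Big)^{1/2}\le\sqrt{K(E)}.\qquad\square$$

**Lemma 5** *Fix $W(y_{i+1})\in[0,1]$ and let $q(b)=\sum_sP_t(s|c)W$. From $P(v)$ and $N$ experiments one can compute $\hat q(y_i,t_i)\in[0,1]$ such that*

$$E\max_\pi E_\pi|\hat q-q|\le\frac{c'\,n^{3/2}\sqrt{K\log|dom\,V|}+o(1)}{\sqrt N},$$

*where $c'$ is absolute and the $o(1)$ is uniform over models and $W$.*

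*Proof:* Constants in $O(\cdot)$ may depend on $G$ and the domains, but not on the model.

*The design.* We use only designs that mix in the uniform distribution on constant plans with weight at least $1/2$. Then $\rho(v)\ge w_0\,p(v)$, where $w_0=1/(2|dom\,T|)$. Let

$$J=\sum_{E\text{ costly}}\max_\pi\sum_b\pi(b)\sigma_E(b).$$

Averaging the designs of Lemma 4 gives an allowed design with $J\le n\sqrt{2nK}$.

Since $\rho(a)\ge w_0\,p(a,b)$, the terms $p(a,b)^2/\rho(a)$ are continuous, with $0/0=0$. So $J$ is uniformly continuous on the compact set of allowed designs and arbitrary families of distributions $p$. We spend $\lceil\sqrt N\rceil$ experiments on uniformly drawn constant plans, estimate $p$ by frequencies, and minimize the estimated $J$. The chosen design has $E\,J\le n\sqrt{2nK}+o(1)$. We condition on this design and use it for the remaining experiments, whose number we again call $N$.

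*The estimate.* Let $\hat\rho$ be the empirical distribution. For $X$ in a costly component $E$, let $A_X^-(v)$ be the event that the variables of $Pa(E)$ before $X$ agree with $v$. Let $A_X^+(v)$ require in addition that $X$ agree.

Under every plan, $r_X$ is the conditional distribution of $X$ given its predecessors. Thus $r_X=\rho(A_X^+)/\rho(A_X^-)$. We estimate it by $\hat r_X=\hat\rho(A_X^+)/\hat\rho(A_X^-)$, taken uniform if undefined. Substituting these estimates and the identifiable active factors into Eq. (2) gives $\hat q$, which we set to 0 if the denominator vanishes.

For the analysis, let $\hat p(v)$ be the product of all the $r_X$, with $\hat r_X$ used in the costly components. Write $\sum_{v\sim b}$ for a sum over the $v$ consistent with $b$. The inactive factors cancel, so $\hat q(b)\sum_{v\sim b}\hat p=\sum_{v\sim b}W\hat p$. Therefore

$$P_t(c)\,|\hat q(b)-q(b)|\le\Big|\sum_{v\sim b}W(\hat p-p)\Big|+\Big|\sum_{v\sim b}(\hat p-p)\Big|.\tag{4}$$

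*Linearization.* Put $\tau=(\log N)/N$ and $\delta(\cdot)=\hat\rho(\cdot)/\rho(\cdot)-1$, and let

$$\Lambda_E(v)=\sum_{X\in E}\big(\delta(A_X^+)-\delta(A_X^-)\big).$$

By Bernstein's inequality, with probability $1-O(1/N)$ all these events satisfy $|\hat\rho-\rho|=O(\sqrt{\rho\tau}+\tau)$. We claim that in that case

$$\hat p(v)=p(v)\Big(1+\sum_{E\text{ costly}}\Lambda_E(v)\Big)+O(\tau).\tag{5}$$

Let $p_{\le X}$ and $p_{<X}$ be the partial products of the factors $r$ at $v$. Then $\rho(A_X^+)\ge w_0p_{\le X}$ and $\rho(A_X^-)\ge w_0p_{<X}$. Let $c_1$ be a large constant. If $p(v)\ge c_1\tau$, every $|\delta|$ is $O(\sqrt{\tau/p(v)})$ and at most $1/2$. Expanding the product then gives Eq. (5).

If $p(v)<c_1\tau$, then $p(v)\Lambda_E(v)=O(\tau)$. Let $X$ be the first variable with $p_{\le X}<c_1\tau$. Then $\hat p_{<X}=O(p_{<X})$ and $\hat r_X=O(r_X+\tau/p_{<X})$. So $\hat p(v)\le\hat p_{\le X}=O(\tau)$, and Eq. (5) holds again.

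*The linear terms.* Let $h$ be $W$ or $1$, and let $\psi(a)=\sum_{v\sim a,b}h\,p(v)/\rho(a)$. Then $0\le\psi(a)\le p(a,b)/\rho(a)\le1/w_0$. The term $\sum_{v\sim b}h\,p\,\Lambda_E$ equals the sample mean of

$$\sum_{X\in E}\Big(E_\rho[\psi\mid Pa(E)\text{ up to }X]-E_\rho[\psi\mid Pa(E)\text{ before }X]\Big).$$

The summands are distinct martingale increments of $\psi$. Their sum is therefore bounded and centered, with variance at most $E_\rho\psi^2\le\sigma_E(b)^2$.

By Bernstein's inequality and a union bound over $h$, $E$ and $b$, all the linear terms are at most $\sigma_E(b)\sqrt{2\Xi/N}+O(\Xi/N)$ in absolute value. Here $\Xi$ is a single random variable with mean at most $1+\log(4n|dom\,B|)$. Multiplying Eq. (4) by $\pi(b)$ and summing gives

$$\max_\pi E_\pi|\hat q-q|\le2J\sqrt{2\Xi/N}+O(\tau+\Xi/N),$$

except with probability $O(1/N)$. Taking expectations proves the lemma. $\square$

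Now apply Lemma 5 at the stages $m,\ldots,1$, each time with $\lfloor N/m\rfloor$ new experiments and with $W$ equal to the function $W_{i+1}$ already computed. Lemma 3 then gives Theorem 2(i). If $P(v)$ is not given, we estimate every active factor in the same way.

## 6 Lower Bounds

We first prove a lower bound for a decision problem on a tree, and then embed that problem in an arbitrary graph.

### 6.1 A problem on trees

Consider a tree with at most $m$ chance levels and $m$ choice levels, which alternate. The *size* of a level is the common number of children of its nodes. There are $2^k$ leaves, each with an unknown number $\theta(z)\in[-1,1]$.

In an *episode*, the learner walks from the root to a leaf $z$. It picks the child at a choice node and receives a uniformly random child at a chance node. It then sees a random sign with mean $\gamma\theta(z)$.

After $N$ episodes the learner outputs a policy and a sign $x(z)$ for each leaf, and earns $E[x(z)\theta(z)]$. The optimal *value* of a node is thus $|\theta|$ at a leaf, an average at a chance node, and a maximum at a choice node.

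**Lemma 6** *Let $\ell=\lceil\sqrt k\rceil+4$. There is an absolute constant $c_2$ with the following property. For all large $N$ and $\gamma^2=2^{k-c_2m^2\ell}/N$, some finitely supported prior on $\theta$ forces every learner to have expected regret at least $2^{-(m+2)\ell}$.*

*Proof:* Call two priors on a subtree, *low* and *high*, $(M,\delta)$-*close* if, for every learner that uses at most $M$ episodes in the subtree, the two distributions of the transcript are within total variation $\delta$. We combine independent copies of an $(M,\delta)$-close pair in three ways.

**(a) Needle.** Take $A$ children of a choice node. Either all are low, or one uniformly chosen child is high. These priors are $(2^{-\ell}AM,\ \delta+2^{-\ell})$-close.

Indeed, consider the distance between "all low" and "child $j$ is high". It is at most $\delta$ plus the probability, under "all low", that $j$ is entered more than $M$ times. This probability averages to at most $2^{-\ell}$ over $j$.

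**(b) Parity.** Take $\ell$ copies, and make them low or high according to a uniformly random bit string of either even or odd parity. These priors are $(M,\delta^\ell)$-close, even if each copy may be entered $M$ times.

Indeed, for a deterministic learner, the two probabilities of a transcript differ in absolute value by $2^{1-\ell}\prod_j|\Delta_j|$. Here $\Delta_j$ is the difference between the low and high probabilities of the answers given by copy $j$. For a partial transcript of copy $j$, let $\mathcal M_j$ be the largest sum of $|\Delta_j|$ over the outcomes of any way of continuing, stopping included. For any next episode, the sum of $\mathcal M_j$ over its answers is at most the current $\mathcal M_j$. So the sum of $\prod_j|\Delta_j|$ over complete transcripts is at most the initial product of the $\mathcal M_j$, which is at most $(2\delta)^\ell$.

**(c) Average.** Take $A$ children of a chance node, either all low or all high. These priors are $(AM/2,\ A\delta+o(1))$-close as $M\to\infty$.

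Indeed, we can change one child at a time, and a given child is entered more than $M$ times with probability $o(1)$.

Let $A_0=2^{2(m+3)\ell}$. Discard every level of size less than $A_0$ by making $\theta$ independent of it, and merge adjacent levels of the same kind. We now build pairs of priors from the leaves upward. The children of a choice node will have $\delta\le2^{-\ell}$, and those of a chance node will have $\delta\le2^{\ell-\ell^2}$. The *gap* of a pair is the difference between its two expected values.

*Leaves.* Let $M=\lfloor2^{-2\ell}/\gamma^2\rfloor$. By Pinsker's inequality, two values of $\theta$ at distance at most 1 are $(M,2^{-\ell})$-close. Directly below a choice level we use $\theta=0$ and $\theta=1$.

Directly below a chance level we use $\theta=(\sum_jb_j-\frac12)/\ell$, where $b\in\{0,1\}^\ell$ has odd parity (low) or even parity (high). An observation can be produced by picking $j$ at random and drawing a sign with mean $\gamma(b_j-\frac1{2\ell})$. So (b) gives $\delta\le2^{-\ell^2}$. Since $|\theta|=\theta+1[b=0]/\ell$, the gap is $2^{1-\ell}/\ell\ge2^{-2\ell}$.

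*Chance levels.* Apply (c). This preserves the gap, and gives $\delta\le2^{k+\ell-\ell^2}+o(1)\le2^{-\ell}$.

*Choice levels.* Form $\ell$ groups of $\lfloor A/\ell\rfloor$ children, and make any remaining children low. Apply (a) within each group and (b) across the groups, with odd parity counted as high. This gives $\delta\le2^{\ell-\ell^2}$.

The value of each child is either deterministic or an average of at least $A_0$ independent numbers in $[0,1]$. By Hoeffding's lemma, the largest deviation of a child's value from its mean has expectation $\zeta\le\ell/\sqrt{A_0}$. Hence $2\zeta\le2^{-(m+2)\ell}$.

Under odd parity some child is always high. Under even parity none is, with probability $2^{1-\ell}$. So a gap $\Delta\ge2^{-(m+1)\ell}$ becomes at least $2^{1-\ell}\Delta-2\zeta\ge2^{-\ell}\Delta$.

*The first choice level.* Stop at the children of the choice level nearest the root. Their gap is $\Delta\ge2^{-(m+1)\ell}$. At each node of that level, independently, make one random child high and the others low.

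Each retained level of size $A$ multiplies the permitted number of episodes by at least $2^{-2\ell}A$. The discarded levels have sizes whose product is at most $A_0^{2m}$. So for a suitable $c_2$, each node of the first choice level is entered at most $2^{-\ell}AM'$ times with probability $1-o(1)$, where $A$ is the size of that level and $M'$ is the number of episodes permitted for a child.

By the argument for (a), the output selects the high child with probability at most $1/A+2^{1-\ell}+o(1)\le1/2$. The expected regret is therefore at least $\Delta/2-2\zeta\ge2^{-(m+2)\ell}$.

If no choice level remains, take independent uniform $\theta(z)=\pm1$. Each leaf is entered at most $M$ times with probability $1-o(1)$, so the expected regret is at least $1-2^{1-\ell}-o(1)$. $\square$

### 6.2 Relaying a payoff through a stage

In our models, the value of a variable encodes several coordinates. If the domain is larger than needed, we map it onto the set of codes and let the mechanism choose a uniform preimage.

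Every variable $X$ has a *word* of bits and a *coin* $\xi_X=\pm1$. Variables other than actions will receive further coordinates. The *key* of a variable consists of all its coordinates except the word.

**Lemma 7** *Fix a non-idle stage $j$, a set $O$ of active variables, and a function $\varphi\in[0,1]$ of the keys of $Y_j$. We can add new coordinates to the non-action variables, leaving the old mechanisms unchanged, so that the following hold under every intervention on the actions.*

*(i) All values of the new coordinates have positive probability given the old ones.*

*(ii) The new coordinates of $C_{\le j}$ are independent fair signs, independent of all old coordinates. Call their product $\chi_j$.*

*(iii) For some function $\varphi'\in[0,1]$ of the enlarged keys of $Y_{j+1}$,*
$$E[\varphi'\mid\text{old coordinates, new coordinates of }C_{\le j}]=\tfrac12+\beta\,\xi_j\,\chi_j\,\varphi\prod_{X\in O}\xi_X,$$
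*where $\xi_j$ is the coin of a fixed variable in $T_j$ and $\beta>0$.*

*The new mechanisms and $\varphi'$ do not depend on the old mechanisms. The new key sizes and $1/\beta$ are bounded in terms of $n$ and the old key sizes.*

*Proof:* Take a shortest directed path from $T_j$ to $Y_{j+1}$. It contains no further action and avoids $H_j$. Copy the coin $\xi_j$ of its first variable along it, flipping with probability $1/4$ at each step, and call the result $\tilde\xi$. If $S=\emptyset$, then $Y_j\subseteq Y_{j+1}$ and nothing is active, so $\varphi'=\frac12+\frac12\tilde\xi\varphi$ works.

Suppose $S\ne\emptyset$. A *label* consists of a guess $\hat y$ for the keys of $Y_j$, and a sign $s_X$ for each active $X\in C$. Each active variable, and each hidden root of $\Gamma$ with active children, draws its own independent uniform label. Those outside $C$ display the label as a new coordinate.

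An active variable $X$ is *content* if both of the following hold:

- Its label equals the labels of all its parents in $\Gamma$ outside $B$. These parents have labels by (A1).
- Its guess is correct on $Pa(\{X\})\cap Y_j$.

The variable draws a sign with mean $1/2$ if it is content, and mean 0 otherwise. It multiplies this sign by $\xi_X$ if $X\in O$, and by the entry $s_X$ of its own label if $X\in C$.

Each active variable outside $S\cup C$ selects one child in $D$, which is active by (A1). Every active variable displays its own sign times the displayed signs of the variables that selected it. Then (i) holds, and the displayed signs of $S\cup C$ multiply to the product of the own signs of all active variables.

Let $I$ indicate that the variables of $S$ display the same label and that its guess is correct on $Y_j\cap Y_{j+1}$. Using that common label, set

$$\varphi'=\tfrac12+\tfrac12\,I\;\tilde\xi\;\varphi(\hat y)\prod_{\text{active }X\in C}s_X\prod_{X\in S}(\text{displayed sign of }X).$$

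Condition on the old coordinates, and flip one entry $s_X$ in all labels at once. This preserves the distribution of the labels and does not change who is content. It negates the displayed sign of $X$ and $\varphi'-\frac12$, and leaves the other displayed signs of $C$ unchanged. This proves (ii). It also shows that the left side of (iii) equals $\frac12+\chi_jE[\chi_j(\varphi'-\frac12)\mid\text{old}]$.

The last expectation receives a contribution only when $I=1$ and every active variable is content. By the definitions of links and of $Y_j$, this happens exactly when all labels are equal and the guess is correct. That event has a constant positive probability. On it the entries $s_X$ cancel and $\varphi(\hat y)=\varphi$, which gives (iii). $\square$

### 6.3 Embedding the tree

Fix a stage $i$ and a costly component $E$ with $K(E)=K$. Let $F$ be a hedge around $E$. It contains an action, since otherwise it would lie in $D$ and $E$ would not be a c-component of $G_D$. By (A2), choose an active $X_0\in Pa(E)\setminus C$. Put

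$$O=E\cup\{X_0\},\qquad\xi^*=\prod_{X\in O}\xi_X.$$

Let $d_0\ge2$ bound the number of keys that a variable can have after $n$ applications of Lemma 7. Give $X$ a word of $k_X=\lfloor\log_2(d_X/d_0)\rfloor$ bits, or $\lfloor\log_2d_X\rfloor-1$ bits if $X$ is an action. In the absence of intervention, actions have independent uniform words.

**Words.** Apply the max-flow min-cut theorem to the doubled graph, with vertex capacities $k_X$ and no limit at hidden roots. We obtain $k$ treks from $Pa(E)$ to $B$ such that each $X$ lies on at most $k_X$ left paths and at most $k_X$ right paths, with

$$K/(2d_0)^{2n}\le2^k\le K.\tag{6}$$

At each vertex, assign distinct bit positions to the left paths through it, and distinct positions to the right paths. Give the two paths of a trek the same position at their top. Each top position carries an independent fair bit, or the bit chosen by the plan if it belongs to an action. Let $z\in\mathbb F_2^k$ be the vector of these bits.

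We fill the other positions with linear forms in $z$, in topological order. We maintain the invariant that the latest positions on the left paths carry a basis of forms, and that the same holds for the right paths. Unused positions carry 0. A position on only one path copies its predecessor on that path.

Suppose a position lies on a left and a right path, whose predecessors carry $\alpha_1$ and $\alpha_2$. The new form needs coefficient 1 on $\alpha_1$ in the current left basis, and coefficient 1 on $\alpha_2$ in the current right basis. If neither $\alpha_1$ nor $\alpha_2$ meets both requirements, then $\alpha_1+\alpha_2$ does.

At the end, $z$ is a linear function of the words of $Pa(E)$, and also of the words of $B$. Write $z=(\omega,a_1,\ldots,a_i)$, where $a_j$ collects the top bits in $T_j$. Given the earlier actions, the words of $H_j$ reveal a space of linear forms in $\omega$. These spaces increase with $j$, and the last contains all forms.

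In adapted coordinates $\omega=(\omega_1,\ldots,\omega_i)$, the plan therefore learns $\omega_1$, chooses $a_1$, learns $\omega_2$, and so on. This is a walk in a tree with $2^k$ leaves.

**Coins.** Given $\theta$, let $f=\gamma\,\theta(z)\,\xi^*$, where $z$ is decoded from the words of $Pa(E)$. For each joint value $w$ of those words, let $f_w$ be $f$ times the indicator of $w$. For $J\in\{E,F\}$ we can factor

$$\pm f_w=\prod_{X\in J}\xi_X\,h_X^{J,w},$$

with the sign $+$ for $J=E$ and $-$ for $J=F$. Here $|h_X^{J,w}|\le\gamma^{1/n}$, and $h_X^{J,w}$ depends only on the words of $Pa(\{X\})$ and the coins of the parents of $X$.

To obtain this factorization, let each word in $Pa(E)$ be checked by a variable of $E$. If $X_0\notin E$, let a child in $E$ supply the factor $\xi_{X_0}$. For $J=F$, let a child in $F$ of each $X\in F\setminus E$ supply a second factor $\xi_X$, which cancels the first.

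For each pair $(J,w)$, take a spanning tree of bidirected edges in $G_J$, with a new hidden fair sign on every edge. Let $\lambda_X^{J,w}$ be the product of these signs on the edges at $X$. Draw the coin of $X$ with probability

$$\tfrac12\Big(1+\xi_X\sum_{(J,w):\,X\in J}\lambda_X^{J,w}h_X^{J,w}\Big),$$

which is positive for small $\gamma$.

Let $H$ be the set of variables not intervened on. Expand the product of these expressions over $H$, and average over the hidden signs. A term survives only if each pair $(J,w)$ is used by all of $J$ or by none of it. Every $J$ contains $E$, so at most one pair is used. The result is

$$2^{-|H|}\big(1+f\cdot1[E\subseteq H]-f\cdot1[F\subseteq H]\big).\tag{7}$$

Without intervention the two corrections cancel, so the observed distribution does not depend on $\theta$. Under a plan, $F\not\subseteq H$, and the distribution for $\theta=0$ is multiplied by $1+f$.

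**Utility.** Apply Lemma 7 at stage $i$ with $\varphi=1$ and the set $O$ above. Then apply it at each later non-idle stage in turn, with $O=\emptyset$ and with $\varphi$ equal to the previous $\varphi'$. The last $\varphi'$ is a function of $Y$, and we take it as the utility. These additions do not depend on $\theta$, so $P(v)$ still does not.

Now run the exact recursion. By Lemma 7(ii), the coordinates added for stages after $j$ give no information at stage $j$. By Lemma 7(iii), the best choice at a non-idle stage $j>i$ is $\xi_j=\chi_j$. It makes $W_j$ an increasing affine function of the $\varphi$ used at that stage.

At stage $i$, the history determines $z$ together with $t_i$, but does not contain $\xi_{X_0}$. So the distribution of $b$ under any plan is independent of $\theta$, and $E[\xi^*|b]=\gamma\theta(z)$. Hence

$$q_i(b)=\text{const}+\beta'\gamma\,x\,\theta(z),\qquad x=\xi_i\chi_i,\tag{8}$$

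where $\beta'>0$ is bounded below in terms of $n$. The plan is free to choose $x$. Its value is at most $E_\pi q_i$, with equality if it acts optimally after stage $i$.

**Proof of Theorem 1, second half.** Take $\theta$ constant, and replace the words by independent uniform bits, so that $P(v)>0$. Eq. (8) still holds. The models with $\theta=1$, $0$ and $-1$ have the same $P(v)$. An optimal plan must have $x=1$ almost surely in the first model and $x=-1$ in the third, while the distribution of $x$ is the same in both. So no plan is optimal in both. The first two models have different optimal values. $\square$

**Proof of Theorem 2(ii).** Apart from the words, the history up to stage $i$ consists of independent noise whose distribution does not involve $\theta$. So every plan defines a randomized policy on the tree, and every tree policy can be carried out by a plan. By Eq. (8), the regret of a plan is at least $\beta'\gamma$ times the regret of its tree policy.

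One experiment can be simulated by one episode. We generate $b$ along the walk and take the observed sign as $\xi^*$. We then draw the rest of the record from its conditional distribution given $(b,\xi^*)$. By Eq. (7), this conditional distribution does not depend on $\theta$.

For large $N$, Lemma 6 now gives a prior under which every learner has expected regret at least

$$\beta'\,2^{-(m+2)\ell}\sqrt{2^{k-c_2m^2\ell}/N}.\tag{9}$$

It remains to enforce $P(v)>0$. Flip every word bit of the non-action variables independently with probability $\eta>0$. Eq. (7) is unchanged, so $P(v)$ is positive and the same for all $\theta$. It therefore tells the learner nothing about $\theta$.

For fixed $N$, the least expected regret under our prior is the minimum of finitely many continuous functions of $\eta$, one for each deterministic learner. Letting $\eta\to0$ shows that (9) is a lower bound on $Reg_N$. Together with Eq. (6), this proves the claim.

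If the learner is not given $P(v)$, the same construction applies to any active $E$, with the terms for $F$ omitted. $\square$

## 7 Conclusion and Future Research

We have given a polynomial-time procedure that decides whether an optimal conditional plan is identifiable. When it is not, the procedure determines the number of experiments required, up to a factor that is subpolynomial in the domain sizes. Cancellation decides which unidentifiable factors matter, and a trek cut measures the cost of each.

The results have limits. Theorem 2 concerns the leading term as $\epsilon\to0$, with $P(v)$ known exactly. The bound $d_0$ grows quickly with the number of stages. Only the graphical analysis, and not the learner, runs in polynomial time.

Several questions remain. What is the exponent when $\epsilon$ is fixed and the domains grow? Can the factor $2^{-c_0m^2\sqrt{\log_2K}}$ be improved to an inverse power of $\log K$? Does Theorem 1 hold when all variables are binary? How does the answer change if experiments may set variables other than the actions, or if plans must forget part of their history?
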